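\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\K{\mathbb{K}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\eps{\epsilon}
\def\rank{\mathrm{rank}}
\def\poly{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{NP-Hardness of Rank One versus Full Rank in\\
Rank Regularized Convex Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns rank regularized convex cone programming. We ask what rank a
polynomial-time method can guarantee when a solution of constant rank exists. Fix
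any $\eps>0$. We first consider linear equations in an $n\times n$ matrix, over
the reals or a fixed finite field, and show that it is NP-hard to distinguish
systems with a solution of rank one from systems whose exact solutions all have
rank above $n^{1-\eps}$. We then show that under semidefinite constraints on a
nearly square matrix it is NP-hard to distinguish rank one from \emph{full} rank.
This result allows an exponentially small violation of the constraints, so it also
covers the quadratic penalty relaxation with a penalty parameter of polynomial bit
length. Finally, we prove NP-hardness of rank $6$ versus $n^{1-\eps}$ for exact
positive semidefinite matrix completion, and of dimension $3$ versus
$m^{1/2-\eps}$ for the exact realization of $m$ prescribed distances. The exponent
$1/2$ matches Barvinok's upper bound. The reductions are deterministic and do not
use the PCP theorem.
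\end{abstract}

\section{Introduction} \label{intro}

Low rank solutions of convex programs are sought in matrix completion, control,
sensor network localization and many other areas. A common model is the rank
regularized convex cone programming problem
\begin{equation} \label{rank-cone}
\begin{array}{ll}
\min & f(X)+\lambda\,\rank(X)\\
\mbox{s.t.} & \cA(X)-b\in\cK^*,\quad X\in\cB,
\end{array}
\end{equation}
where $f$ is convex, $\lambda>0$, $\cA$ is a linear map, $\cK^*$ is the dual of a
closed convex cone, and $\cB$ is a box of matrices. Its quadratic penalty
relaxation, with parameter $\rho>0$, is
\begin{equation} \label{rank-penalty}
\min_{X\in\cB}\ f(X)+\frac{\rho}{2}\,[d_{\cK^*}(\cA(X)-b)]^2+\lambda\,\rank(X).
\end{equation}
Lu \cite{Lu} studied the vector versions of these problems, with $\|x\|_0$ in
place of the rank, and analyzed iterative hard thresholding methods for finding
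their local minimizers. He closed by proposing an extension to rank minimization.
Thresholding methods for matrices \cite{CCS,JMD} and the nuclear norm relaxation
\cite{RFP} succeed under conditions such as restricted isometry. The framework of
\cite{Lu} has no such condition. This raises the question of what any extension of
it could guarantee about the rank of its output.

The sharpest test is an instance with a feasible point of rank one. The vector
analogue is easy, since a feasible point with a bounded number of nonzero entries
can be found by enumerating supports. For this reason, hardness results for sparse
solutions \cite{Nat,AK}, which carry over to rank through diagonal matrices, say
nothing about such instances, however large their approximation gap.

The hardness results known to us for instances of constant rank have much smaller
gaps than those proved here. Exact rank minimization over an affine space is
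NP-hard \cite{BFS}. So are the realization of prescribed distances in a fixed
dimension \cite{Saxe} and positive semidefinite completion with a fixed rank of at
least two \cite{ELV}. For completion, Hardt et al.\ \cite{HMRW} and Chawin and
Haviv \cite{CH} obtained constant-factor gaps, which also tolerate errors in the
entries. The closest work is that of Guruswami, Ren and Tang \cite{GRT}, who
obtained a gap of one versus $n^{o(1)}$ over finite fields. They treat the
homogeneous problem of finding a nonzero matrix in a linear subspace, whereas our
constraints are affine.

In this paper we show that, unless P${}={}$NP, the existence of a rank-one solution
is of almost no help in the worst case. In particular, for each fixed $\eps>0$ and
each row of the following table, it is NP-hard to tell the two cases apart.
\begin{center}
\small
\begin{tabular}{llll}
\hline
Constraints & Some solution has & Every solution has & Theorem\\
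\hline
linear equations, $n\times n$ & rank $1$ & rank $>n^{1-\eps}$ & \ref{thm-affine}\\
semidefinite, $n\times n'$, $n<n'\le n+n^\eps$ & rank $1$ & rank $n$ & \ref{thm-cone}\\
semidefinite completion, $n\times n$ & rank $\le 6$ & rank $>n^{1-\eps}$ & \ref{thm-psd}\\
$m$ prescribed distances & dimension $\le 3$ & dimension $>m^{1/2-\eps}$ & \ref{thm-dist}\\
\hline
\end{tabular}
\end{center}
The first row holds over $\R$ and over every fixed finite field. The second row
permits an exponentially small infeasibility, and the other rows concern exact
solutions. By the second row, no ratio below the trivial ratio $n$ can be
guaranteed for \eqref{rank-cone} or \eqref{rank-penalty}, even with $f=0$, when
$\rho$ is part of the input. The cone is essential there, because under linear
equations alone rank one and full rank can be distinguished in polynomial time.

The proofs use several known ideas. We encode satisfiability by sparse univariate
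polynomials, following Plaisted \cite{Pla} and Kipnis and Shamir \cite{KS}. We use
Kronecker's classical link between Hankel matrices and linear recurrences. Power
sums and Hankel matrices also appear in the recent hardness proof for the closest
vector problem in \cite{OAI}. In the conic case we use geometric weights as in
Matsui \cite{Mat}, localizing matrices \cite{Las}, and reweighting by squares as
in \cite{BKS}. The large gaps come from two new steps. Lemma \ref{decode} carries
one recurrence to exponentially large indices through polynomially many short
progressions. Lemma \ref{nonsing} turns a variance bound into nonsingularity of a
Hankel matrix of arbitrary order. In both, the order of the matrix grows almost
linearly with the rank to be excluded.

The paper is organized as follows. Subsection \ref{notation} fixes notation, and
Section \ref{tech} collects results on recurrent sequences and on encodings of
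satisfiability. Section \ref{affine} treats linear equality constraints, and
Section \ref{cone} treats problems \eqref{rank-cone} and \eqref{rank-penalty}.
Section \ref{completion} deals with completion and distance geometry. Section
\ref{conclude} lists what remains open.

\subsection{Notation} \label{notation}

We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm for
matrices, and $d_{\cK^*}(\cdot)$ for the distance to $\cK^*$. A univariate
polynomial is identified with its coefficient vector, and $p^*$ is the conjugate
transpose of $p$. Logarithms are to base $2$.

Throughout, $\varphi$ is a 3-SAT formula in $k\ge3$ variables $x_1,\ldots,x_k$. Its
clauses are distinct and have three literals each, so there are at most $8k^3$ of
them. ``NP-hard to distinguish (a) from (b)'' means that a deterministic
polynomial-time map sends satisfiable formulas to instances with property (a) and
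unsatisfiable ones to instances with property (b). The integer $r\ge2$ is a rank
bound, and $\poly$ stands for any quantity bounded by $(k\log r)^C$, where $C$
depends only on the underlying field. Given $\eps>0$ and $C$, the choice $r=k^c$
with a large enough constant $c$ ensures that
\begin{equation} \label{choose-r}
\poly\le r^{\eps}.
\end{equation}

\section{Technical preliminaries} \label{tech}

In this section we record two facts about recurrent sequences and two encodings of
$\varphi$.

Let $\K$ be an algebraically closed field. A sequence $\tau:\Z\to\K$ has
\emph{order at most $r$} if $\tau(j)=u^TB^jv$ for all $j\in\Z$, where $u,v\in\K^r$
and $B\in\K^{r\times r}$ is invertible. The first two lemmas are classical.

\begin{lemma} \label{rec}
Let $\tau$ have order at most $r$, and let $N\ge1$ be an integer. Then:
\begin{itemize}
\item[\rm (a)] For every polynomial $g=\sum_e g_ey^e$, the sequence
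$j\mapsto\sum_e g_e\tau(e+Nj)$ has order at most $r$.
\item[\rm (b)] If $\tau(0)=\cdots=\tau(r-1)=0$, then $\tau=0$. Two sequences of
order at most $r$ that agree at $0,\ldots,2r-1$ are equal.
\item[\rm (c)] In characteristic zero, $\tau$ has a unique expansion
$\tau(j)=\sum_{z\in Z}P_z(j)z^j$ with a finite set $Z\subset\K\setminus\{0\}$ and
nonzero polynomials $P_z$, and $|Z|\le r$. In positive characteristic, if $N\ge r$
is a power of the characteristic, the same holds for $j\mapsto\tau(Nj)$ with
nonzero constants $P_z$.
\end{itemize}
\end{lemma}

\begin{proof}
The sequence in (a) is $u^Tg(B)(B^N)^jv$. The first claim of (b) holds because,
by the Cayley--Hamilton theorem, every integer power of $B$ is a combination of
$I,\ldots,B^{r-1}$. The second follows since the difference of the two sequences
has order at most $2r$. The expansions in (c) come from the Jordan form of $B$. In
positive characteristic a Jordan block satisfies $(zI+J)^N=z^NI+J^N=z^NI$.
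Uniqueness follows from the linear independence of the sequences $j^tz^j$ in
characteristic zero, and of the sequences $z^j$ in any characteristic.
\end{proof}

\begin{lemma} \label{hankel}
Let $T\ge0$ and $t_{-r},\ldots,t_{T+r}\in\K$. Suppose that the matrix $[t_{i+j}]$,
with $0\le i\le r$ and $-r\le j\le T$, has rank at most $r$. Then some sequence
$\tau$ of order at most $r$ satisfies $\tau(j)=t_j$ for $0\le j\le T$.
\end{lemma}

\begin{proof}
The $r+1$ rows are dependent, so there is $c\ne0$ with $\sum_i c_it_{i+j}=0$ for
$-r\le j\le T$. Let $i_0$ and $i_1$ be the first and last indices with $c_i\neq0$.
The terms $t_{i_0-r},\ldots,t_{i_1+T}$ include $t_0,\ldots,t_T$. If $i_0=i_1$, they
vanish and we take $\tau=0$. Otherwise they obey a recurrence of order
$i_1-i_0\le r$ whose companion matrix is invertible, and we let $\tau$ be their
continuation in both directions.
\end{proof}

We next encode $\varphi$ by polynomials of large degree with few terms. There are
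two settings. In the \emph{real case} we put $\F=\R$, $\F'=\C$ and $\beta=2$. In
the \emph{finite case} we put $\F=\F_q$, $\F'=\F_{q^{k+1}}$ and $\beta=q$, where
$q$ is fixed. This field $\F'$ can be constructed in deterministic polynomial time
\cite{Sho}. The two constructions below are those of \cite{Pla} and \cite{KS},
respectively.

\begin{lemma} \label{sparse}
Given $\varphi$ and $r$, one can compute in time $\poly$ an integer
$N=\beta^L\ge r$ and a family $\cG$ of polynomials over $\F'$ of degree less than
$N$, each given as a list of terms, such that:
\begin{itemize}
\item[\rm (a)] If $\varphi$ is satisfiable, there is $z\in\F'\setminus\{0\}$ with
$g(z^{N^\sigma})=0$ for all $g\in\cG$ and all integers $\sigma\ge0$.
\item[\rm (b)] If $\cG$ has a common root in the algebraic closure of $\F'$, then
$\varphi$ is satisfiable.
\end{itemize}
In the real case, $|z|=1$ and every listed term has the form $\pm y^e$.
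\end{lemma}

\begin{proof}
For each $i$ we define polynomials $g_i^+$ and $g_i^-$ without a common root, and
attach them to the literals $x_i$ and $\neg x_i$. For each clause, $\cG$ contains
the expanded product of the polynomials of its three literals. Given a common root
$z$ of $\cG$, declare $x_i$ true if and only if $g_i^+(z)=0$. Every literal whose
polynomial vanishes at $z$ is then true. This proves (b).

In the real case, let $p_1,\ldots,p_k$ be the first $k$ odd primes, let $M$ be
their product, and put
\[
g_i^+=y^{M/p_i}-1,\qquad g_i^-=\sum_{t=0}^{p_i-1}y^{tM/p_i}.
\]
Given a satisfying assignment, let $z$ be a root of unity whose order is the
product of those $p_i$ for which $x_i$ is false. Then $z^{M/p_i}=1$ if $x_i$ is
true, and otherwise $z^{M/p_i}$ is a primitive $p_i$th root of unity. Hence the
polynomial of each true literal vanishes at $z$. The order of $z$ is odd, so every
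$z^{2^t}$ has the same order and the same property. Take $L$ minimal with
$2^L\ge\max\{r,3M\}$.

In the finite case, let $\omega_0,\ldots,\omega_k$ be a basis of $\F'$ over $\F$,
and put
\[
g_i^-=\sum_{t=0}^{k}(\omega_iy)^{q^t},\qquad g_i^+=g_i^--1,\qquad 0\le i\le k.
\]
The trace form is nondegenerate, so $z\mapsto(g_0^-(z),\ldots,g_k^-(z))$ is a
linear bijection from $\F'$ onto $\F^{k+1}$. Given a satisfying assignment
$x\in\{0,1\}^k$, let $z\neq0$ be the preimage of $(1,x)$. It is a common root of
$\cG$. Take $L$ to be the least multiple of $k+1$ with $q^L>\max\{r,3q^k\}$. Then
$z^N=z$, and (a) follows.
\end{proof}

The second encoding is a linear relaxation. Identify the literals with the
polynomials $x_i$ and $1-x_i$. Let $\cH$ consist of all products of two literals of
distinct variables, together with $\ell_1+\ell_2+\ell_3-1$ for each clause
$\ell_1\vee\ell_2\vee\ell_3$. With $c_i=4^{-i}$, define
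\begin{equation} \label{theta}
\theta_1=\sum_ic_ix_i,\qquad
\theta_2=\sum_ic_i^2x_i+2\sum_{i<j}c_ic_jx_ix_j,\qquad
\gamma=\frac{16^{-k}}{27}.
\end{equation}
Note that $\theta_2=\theta_1^2$ on $\{0,1\}^k$. For a real linear functional $\mu$
on multilinear polynomials of degree at most two, let
\[
G(\mu)=\begin{pmatrix}\mu(1)&\mu(\theta_1)\\ \mu(\theta_1)&\mu(\theta_2)\end{pmatrix}.
\]

\begin{lemma} \label{variance}
If $\varphi$ is unsatisfiable and $\mu(h)\ge0$ for all $h\in\cH$, then
$G(\mu)\succeq\gamma\,\mu(1)I$.
\end{lemma}

\begin{proof}
For $i\ne j$, the four products of literals of $x_i$ and $x_j$ sum to $1$. Hence
$\mu(1)\ge0$, and $\mu(1)=0$ implies $\mu=0$. We may thus assume $\mu(1)=1$. Then
$\mu$ defines a probability distribution for each pair $(x_i,x_j)$, with means
$m_i=\mu(x_i)$ and variances $\nu_i=m_i(1-m_i)$. If $\nu_i>0$, the covariance
$\mu(x_ix_j)-m_im_j$ equals $\nu_i$ times the difference of the two conditional
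means of $x_j$ given $x_i$. If $\nu_i=0$, it vanishes. In both cases it is at least
$-\nu_i$. Since $\sum_{j>i}c_j\le c_i/3$, we obtain
\[
\det G(\mu)\ \ge\ \sum_ic_i^2\nu_i-2\sum_{i<j}c_ic_j\nu_i\ \ge\ \frac13\sum_ic_i^2\nu_i .
\]
Declare $x_i$ true if and only if $m_i>1/2$. Some clause is then false. Each of its
literals has $\mu(\ell)\le1/2$, and one of them has $\mu(\ell)\ge1/3$. The
corresponding variable has $\nu_i\ge2/9$, so $\det G(\mu)\ge2\gamma$. The trace of
$G(\mu)$ lies in $[1,2]$, and therefore its smallest eigenvalue is at least $\gamma$.
\end{proof}

\section{Rank minimization with linear equality constraints} \label{affine}

In this section we study the problem $\min\{\rank(X):\cA(X)=b\}$, which is
\eqref{rank-cone} with $f=0$, $\cK^*=\{0\}$ and no box. The unknowns will stand for
powers $z^a$ of a common root of $\cG$. The exponents in $\cG$ are exponentially
large, so we cannot list all smaller powers. We list only short arithmetic
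progressions, which follow the digits of those exponents.

Let $\cG$ and $N=\beta^L$ be as in Lemma \ref{sparse}. Let $E$ consist of $0$ and
the exponents of all listed terms. Put $S=\lfloor\log r\rfloor+1$ and $T=2\beta r$,
and define
\begin{align*}
\cP&=\{(N^\sigma(e\bmod\beta^l),\ N^\sigma\beta^l):\ e\in E,\ 0\le\sigma\le S,\ 0\le l\le L\},\\
\Omega&=\{a+dj:\ (a,d)\in\cP,\ -r\le j\le T+r\}\subset\Z .
\end{align*}
Then $|\cP|\le\poly$, $|\Omega|\le r\cdot\poly$, and the elements of $\Omega$ have
$\poly$ bits. Also, $(a,d)\in\cP$ implies $(0,d)\in\cP$. For a function
$s:\Omega\to\F'$, consider the equations
\begin{equation} \label{eqs}
s(0)=1,\qquad \sum_eg_e\,s(N^\sigma(e+Nj))=0\quad(g\in\cG,\ 0\le\sigma\le S,\ 0\le j<r),
\end{equation}
and the Hankel matrices
\[
H_{a,d}(s)=\big[s(a+d(i+j))\big]_{0\le i\le r,\ -r\le j\le T},\qquad (a,d)\in\cP.
\]
If $\varphi$ is satisfiable, then $s(a)=z^a$ solves \eqref{eqs} by Lemma
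\ref{sparse} (a). The following lemma gives a strong converse.

\begin{lemma} \label{decode}
If $s$ satisfies \eqref{eqs} and $\rank(H_{a,d}(s))\le r$ for all $(a,d)\in\cP$,
then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
We work in the algebraic closure $\K$ of $\F'$. By Lemma \ref{hankel}, for each
$(a,d)\in\cP$ there is a sequence $\tau_{a,d}$ of order at most $r$ with
$\tau_{a,d}(j)=s(a+dj)$ for $0\le j\le T$.

We first show that these sequences are compatible. Suppose that $(a,d)$ and
$(a+\delta d,\beta d)$ belong to $\cP$, where $0\le\delta<\beta$ is an integer. Then
\begin{equation} \label{step}
\tau_{a+\delta d,\,\beta d}(j)=\tau_{a,d}(\delta+\beta j),\qquad\forall j\in\Z.
\end{equation}
Indeed, both sides have order at most $r$ by Lemma \ref{rec} (a). For $0\le j<2r$
we have $\delta+\beta j<T$, so both sides equal $s(a+\delta d+\beta dj)$. Lemma
\ref{rec} (b) now gives \eqref{step}.

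Write $\tau_\sigma=\tau_{0,N^\sigma}$ for $0\le\sigma\le S+1$. Fix $e\in E$ and
$\sigma\le S$, and apply \eqref{step} $L$ times, with $\delta$ running through the
base-$\beta$ digits of $e$ from the lowest to the highest. This yields
\begin{equation} \label{chain}
\tau_{N^\sigma e,\,N^{\sigma+1}}(j)=\tau_\sigma(e+Nj),\qquad\forall j\in\Z.
\end{equation}
In particular, $\tau_{\sigma+1}(j)=\tau_\sigma(Nj)$. By \eqref{eqs} and
\eqref{chain}, the identity
\begin{equation} \label{vanish}
\sum_eg_e\,\tau_\sigma(e+Nj)=0,\qquad g\in\cG,\quad 0\le\sigma\le S,
\end{equation}
holds for $0\le j<r$. By Lemma \ref{rec} (a) and (b), it holds for all $j\in\Z$.

We next isolate a root. For $1\le\sigma\le S+1$, let
$\tau_\sigma(j)=\sum_{z\in Z_\sigma}P_{\sigma,z}(j)z^j$ be the expansion from Lemma
\ref{rec} (c). Each $Z_\sigma$ is nonempty because $\tau_\sigma(0)=1$. Moreover,
$Z_{\sigma+1}\subseteq\{z^N:z\in Z_\sigma\}$. Since $|Z_1|\le r<2^S$, there is
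$\sigma\in\{1,\ldots,S\}$ with $|Z_{\sigma+1}|>|Z_\sigma|/2$. Hence some
$z\in Z_\sigma$ shares its $N$th power with no other element of $Z_\sigma$.

Substitute the expansion of $\tau_\sigma$ into \eqref{vanish}. The multiplier of
$(z^N)^j$ is the polynomial
\[
\sum_eg_e\,z^eP_{\sigma,z}(e+Nj)
\]
in $j$, and it is zero by uniqueness of expansions. Let $P_{\sigma,z}$ have degree
$t$ and leading coefficient $\alpha\ne0$. The coefficient of $j^t$ above is
$\alpha N^tg(z)$. In positive characteristic $t=0$, so $N^t\ne0$ in $\K$ in both
cases. Thus $g(z)=0$ for all $g\in\cG$, and Lemma \ref{sparse} (b) applies.
\end{proof}

We can now prove the main result of this section.

\begin{theorem} \label{thm-affine}
Fix $\eps\in(0,1)$, and let $\F$ be $\R$ or a fixed finite field. Given a solvable
linear system $\cA(X)=b$ in $X\in\F^{n\times n}$, with integer coefficients if
$\F=\R$, it is NP-hard to distinguish between the following cases:
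\begin{itemize}
\item[\rm (a)] there is a solution $X=vv^T$ with $0\neq v\in\F^n$;
\item[\rm (b)] every solution has rank greater than $n^{1-\eps}$.
\end{itemize}
\end{theorem}

\begin{proof}
For a matrix $Y$ over $\F'$ with rows and columns indexed by $\Omega$, put
$s(a)=Y_{0,a}$. Impose \eqref{eqs} and
\begin{equation} \label{Y-eqs}
Y_{di,\ a+dj}=s(a+d(i+j)),\qquad (a,d)\in\cP,\quad 0\le i\le r,\quad -r\le j\le T.
\end{equation}
Each $H_{a,d}(s)$ is then a submatrix of $Y$.

To pass from $\F'$ to $\F$, let $\omega$ be a row vector listing a basis of $\F'$
over $\F$, with $\omega=(1,\sqrt{-1})$ in the real case. Let
$W=I_{|\Omega|}\otimes\omega$, which has $n\le r\cdot\poly$ columns. The system
$\cA(X)=b$ is obtained by substituting $Y=WXW^T$ into \eqref{eqs} and
\eqref{Y-eqs} and splitting each equation into its coordinates over $\F$.

If $\varphi$ is satisfiable, take $z$ from Lemma \ref{sparse} (a) and choose
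$v\in\F^n$ with $Wv=(z^a)_{a\in\Omega}$. Then $X=vv^T$ gives $Y_{a,a'}=z^{a+a'}$,
which satisfies all the equations. If $\varphi$ is unsatisfiable, Lemma
\ref{decode} shows that every solution has $\rank(X)\ge\rank(Y)>r$. With $r$ as in
\eqref{choose-r}, the construction takes polynomial time and $n\le r^{1+\eps}$, so
$r\ge n^{1-\eps}$. Finally, if Gaussian elimination finds the system unsolvable,
we replace it by $X=I$.
\end{proof}

\begin{remark}
In the real case the solution in (a) is positive semidefinite and has entries in
$[-1,1]$, so either constraint may be added without affecting (a) or (b). Also,
taking $r=2^{\lceil\sqrt k\rceil}$ gives $r\ge n/(\log n)^C$ for a constant $C$. A
polynomial-time algorithm for rank one versus rank above $n/(\log n)^C$ would
therefore solve 3-SAT in time $2^{O(\sqrt k)}$.
\end{remark}

\section{Rank regularized convex cone programming} \label{cone}

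In this section we show that semidefinite constraints widen the gap to its largest
possible size. For a real sequence $a=(a_0,a_1,\ldots)$, let
$H_m^t(a)=[a_{i+j+t}]_{0\le i,j<m}$. Recall the family $\cH$ and the quantities
in \eqref{theta}.

\bigskip\noindent
{\bf Reduction from $\varphi$ to \eqref{rank-cone}:}\\[5pt]
Choose any $n\ge2$. Let $\mathcal J$ be the family of subsets of $\{1,\ldots,k\}$
with at most two elements, and put $n'=n+2|\mathcal J|\le n+2k^2$ and
$\cB=[0,1]^{n\times n'}$.
\begin{itemize}
\item[1)] Denote the first $n$ columns of $X\in\cB$ by $X^0$. Assign two of the
other columns to each $J\in\mathcal J$, and concatenate them into a sequence
$a^J=(a_0^J,\ldots,a_{2n-1}^J)$.
\item[2)] For $h=\sum_{J\in\mathcal J}h_J\prod_{i\in J}x_i$, put
$a[h]=\sum_Jh_Ja^J$. Write $a=a[1]$.
\item[3)] Impose the constraints
\begin{align}
H^0_{n-1}(a[h])&\succeq0,\qquad h\in\cH, \label{C1}\\
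H^t_{n-1}(a)-H^0_{n-1}(a[\theta_t])&=0,\qquad t=1,2, \label{C2}\\
X^0-H_n^0(a)-(1-a_0)I&=0. \label{C3}
\end{align}
\end{itemize}
{\bf end}
\bigskip

Let $\cA(X)-b$ be the list of left-hand sides in \eqref{C1}--\eqref{C3}, and let
$\cK^*$ be the corresponding product of positive semidefinite cones and zero cones.
The matrix $[I\ \ 0]$ is always feasible. The next lemma applies Lemma
\ref{variance} once for each linear factor of a putative kernel vector of $X^0$.

\begin{lemma} \label{nonsing}
Let $\eta=(\gamma/2)^n$. If $\varphi$ is unsatisfiable, $X\in\cB$ and
$d_{\cK^*}(\cA(X)-b)\le\eta$, then $X^0$ is nonsingular.
\end{lemma}

\begin{proof}
By assumption, the matrices in \eqref{C1} have eigenvalues at least $-\eta$, and
the left-hand sides of \eqref{C2} and \eqref{C3} have spectral norm at most $\eta$.
For a complex polynomial $p$ of degree less than $n$, put
$\Lambda(p)=p^*H^0_n(a)p$. We claim that if $\deg p\le n-2$ and
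$\xi=(\xi_0,\xi_1)\in\C^2$ is a unit vector, then
\begin{equation} \label{factor}
\Lambda\big((\xi_0+\xi_1y)p\big)\ \ge\ \gamma\Lambda(p)-10\eta\|p\|^2 .
\end{equation}

To see this, let $\delta=\eta\|p\|^2$ and $\mu(h)=p^*H_{n-1}^0(a[h])p$. This is a
real linear functional with $\mu(1)=\Lambda(p)$ and $\mu(h)\ge-\delta$ for
$h\in\cH$. Let $\bar\mu$ be the expectation under the uniform distribution on
$\{0,1\}^k$. It satisfies $\bar\mu(h)\ge1/4$ for $h\in\cH$ and
$G(\bar\mu)\preceq2I$. Applying Lemma \ref{variance} to $\mu+4\delta\bar\mu$, we get
\[
G(\mu)\succeq(\gamma\Lambda(p)-8\delta)I.
\]
On the other hand, the bound on \eqref{C2} gives
\begin{align*}
\Lambda\big((\xi_0+\xi_1y)p\big)
&=|\xi_0|^2p^*H^0_{n-1}(a)p+2\,\mathrm{Re}(\bar\xi_0\xi_1)\,p^*H^1_{n-1}(a)p
+|\xi_1|^2p^*H^2_{n-1}(a)p\\
&\ge\ \xi^*G(\mu)\xi-2\delta .
\end{align*}
These two inequalities prove \eqref{factor}.

Now suppose that $X^0$ has a nonzero kernel vector, and view it as a polynomial.
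After multiplication by a complex scalar it becomes a product $p$ of $n-1$ factors
$\xi_0+\xi_1y$ with $\|\xi\|=1$, where constant factors are allowed. Each factor
multiplies the norm by at most $|\xi_0|+|\xi_1|\le\sqrt2$, so a product of $t$
factors has squared norm at most $2^t$. Starting from $\Lambda(1)=a_0$ and using
\eqref{factor} $n-1$ times, we obtain
\[
\Lambda(p)\ \ge\ \gamma^{n-1}a_0-10\eta\,2^{n-1}.
\]
Landau's inequality states that $\|p\|$ is at least the Mahler measure of $p$,
which is the product of the numbers $\max\{|\xi_0|,|\xi_1|\}$. Hence
$\|p\|^2\ge2^{-(n-1)}\ge\gamma^{n-1}$. Since $0\le a_0\le1$, the bound on
\eqref{C3} yields
\[
\mathrm{Re}\,(p^*X^0p)\ \ge\ \Lambda(p)+(1-a_0)\|p\|^2-\eta\|p\|^2
\ \ge\ \gamma^{n-1}-11\eta\,2^{n-1}\ =\ \gamma^{n-1}\Big(1-\frac{11\gamma}{2}\Big)\ >\ 0 .
\]
This contradicts $X^0p=0$.
\end{proof}

\begin{theorem} \label{thm-cone}
Fix $\eps>0$. Consider instances of \eqref{rank-cone} with rational data in which
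$\cB=[0,1]^{n\times n'}$, $2\le n<n'\le n+n^\eps$, the cone $\cK^*$ is a product of
positive semidefinite cones and zero cones, and $[I\ \ 0]$ is feasible.
\begin{itemize}
\item[\rm (i)] Given such an instance and a rational $\eta>0$ in binary, it is
NP-hard to distinguish between the following cases:
\begin{itemize}
\item[\rm (a)] there is a rational feasible matrix of rank one and polynomial bit length;
\item[\rm (b)] every $X\in\cB$ with $d_{\cK^*}(\cA(X)-b)\le\eta$ has rank $n$.
\end{itemize}
\item[\rm (ii)] For $f=0$ and $\lambda=1$, it is NP-hard to distinguish optimal
value $1$ from optimal value $n$. This holds for \eqref{rank-cone}, and also for
\eqref{rank-penalty} with $\rho$ given in binary.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Use the above reduction with $n=(2k^2)^{\lceil1/\eps\rceil}$ and
$\eta=(\gamma/2)^n$. It runs in polynomial time. If $\varphi$ is unsatisfiable,
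then (b) holds by Lemma \ref{nonsing}. If $x\in\{0,1\}^k$ satisfies $\varphi$, let
$y=\theta_1(x)\in[0,1]$ and set
\[
a_t^J=y^t\prod_{i\in J}x_i,\qquad X^0=[y^{i+j}]_{0\le i,j<n},
\]
with $0^0=1$. Every column of $X$ is a multiple of $(1,y,\ldots,y^{n-1})^T$, so $X$
has rank one. Its entries lie in $[0,1]$ and have $O(nk)$ bits. We have
$a[h]=h(x)a$ and $H_{n-1}^0(a)\succeq0$, and $h(x)\ge0$ for $h\in\cH$. This gives
\eqref{C1}. Equations \eqref{C2} and \eqref{C3} hold because $\theta_t(x)=y^t$ and
$a_0=1$.

(ii) Take the same instances and $\rho=2n/\eta^2$. Any $X$ with
$d_{\cK^*}(\cA(X)-b)>\eta$ is infeasible for \eqref{rank-cone} and has value
greater than $n$ in \eqref{rank-penalty}. By \eqref{C3}, this includes $X=0$. Hence
both optimal values are $1$ in case (a). In case (b) both are $n$, attained at
$[I\ \ 0]$.
\end{proof}

The next two remarks show that, unless P${}={}$NP, the full-rank gap needs both the
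cone and a tolerance smaller than any inverse polynomial. In them, $X_1$ and $X_2$
denote the first two rows of $X$.

\begin{remark}
Under linear equations alone, rank one can be distinguished from full row rank in
polynomial time. It suffices to decide whether some solution has $X_1=0$, or
$X_2=cX_1$ for some $c\in\R$. The latter is a linear system with one parameter.
The ranks of its coefficient matrix and its augmented matrix are constant away from
the roots of two computable nonzero minors. Thus one only has to test polynomially
many algebraic values of $c$ of polynomial degree, and one further value.
\end{remark}

\begin{remark}
A rank-one matrix in $\cB$ has $X_2=cX_1$ or $X_1=cX_2$ with $c\in[0,1]$. One can
try all $c$ on a grid and minimize the convex penalty term subject to this
relation. In case (a) this produces a matrix of rank less than $n$ with
infeasibility at most $\eta$, in time polynomial in $1/\eta$, $\|\cA\|$ and the
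input length.
\end{remark}

\section{Semidefinite completion and distance geometry} \label{completion}

In this section we show that polynomial gaps persist when each constraint
prescribes a single inner product or a single distance. We use the real case of
Section \ref{affine}, and first restate it as a system of relations among unit
vectors.

Introduce a unit vector $v_a$ for each $a\in\Omega$, and put $s(a)=\ip{v_0}{v_a}$.
Impose
\begin{equation} \label{R1}
\ip{v_{-d(i+1)}}{v_{a+dj}}=\ip{v_{-di}}{v_{a+d(j+1)}}
\end{equation}
for $(a,d)\in\cP$, $0\le i<r$ and $-r\le j<T+r$. Next, take any homogeneous
equation in \eqref{eqs}. Twice its left-hand side is a sum of an even number of
terms $\pm s(a)$. Pad it with pairs $s(0)-s(0)$ until the number of terms is a
power of two, and label the leaves of a complete binary tree with the corresponding
vectors $\pm v_a$. Label each internal node with a new unit vector $w$. If its
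children have labels $w'$ and $w''$, impose
\begin{equation} \label{R2}
\ip{v_0}{w'+w''-2w}=0.
\end{equation}
For the label $w$ of the root, also impose
\begin{equation} \label{R3}
\ip{v_0}{w}=0.
\end{equation}
Let $V$ be the set of all the unknown vectors $v_a$ and $w$. Then
$|V|\le r\cdot\poly$, and there are at most $r^2\cdot\poly$ relations.

\begin{lemma} \label{unit}
If $\varphi$ is satisfiable, then \eqref{R1}--\eqref{R3} has a solution by unit
vectors in $\R^2=\C$ with $v_a=z^a$ for some $|z|=1$. If it has a solution by unit
vectors in $\R^r$, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Relations \eqref{R2} say that $\ip{v_0}{w}$ is the average of the terms $\pm s(a)$
below $w$. Given these, \eqref{R3} is equivalent to the homogeneous equation from
which the tree was built.

If $\varphi$ is satisfiable, take $z$ from Lemma \ref{sparse} (a) and $v_a=z^a$.
Both sides of \eqref{R1} equal $\mathrm{Re}\,z^{a+d(i+j+1)}$. The function
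$s(a)=\mathrm{Re}\,z^a$ satisfies \eqref{eqs}, since the coefficients are real.
Each average lies in $[-1,1]$, so it is the first coordinate of some planar unit
vector $w$.

Conversely, a solution in $\R^r$ gives a function $s$ satisfying \eqref{eqs}.
Induction on $i$ in \eqref{R1} shows that $\ip{v_{-di}}{v_{a+dj}}=s(a+d(i+j))$
whenever $0\le i\le r$ and $-r\le j\le T+r-i$. Thus each $H_{a,d}(s)$ is a matrix
of inner products in $\R^r$ and has rank at most $r$. Now apply Lemma \ref{decode}.
\end{proof}

\begin{theorem} \label{thm-psd}
Fix $\eps\in(0,1)$. Given a partial symmetric $n\times n$ matrix whose specified
entries include the diagonal and are integers in $[-2,6]$, it is NP-hard to
distinguish between the following cases:
\begin{itemize}
\item[\rm (a)] it has a positive semidefinite completion of rank at most $6$;
\item[\rm (b)] it has no positive semidefinite completion of rank at most $n^{1-\eps}$.
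\end{itemize}
\end{theorem}

\begin{proof}
A positive semidefinite completion of rank at most $r$ is the Gram matrix of
vectors in $\R^r$, so we describe the instance by prescribing inner products.

For each $v\in V$ introduce three unit vectors $v^{(1)},v^{(2)},v^{(3)}$, and
prescribe $\ip{v^{(t)}}{w^{(t')}}=0$ for all $v,w\in V$ and $t\ne t'$. Given
$u_1,u_2,u_3\in V$ and integers $\alpha_1,\alpha_2,\alpha_3$, we can add a new
vector $x$ that is forced to equal the combination $\sum_t\alpha_tu_t^{(t)}$. To do
so, prescribe $\ip{x}{x}=\sum_t\alpha_t^2$ and $\ip{x}{u_t^{(t)}}=\alpha_t$. The
three vectors $u_t^{(t)}$ are orthonormal, so these conditions give
$\|x-\sum_t\alpha_tu_t^{(t)}\|^2=0$.

Using such combinations, prescribe the following inner products to be zero:
\begin{align}
&\ip{v^{(1)}+v^{(t)}}{w^{(1)}-w^{(t)}},&& v,w\in V,\ t=2,3, \label{G1}\\
&\ip{v^{(1)}_{-d(i+1)}+v^{(2)}_{-di}}{v^{(1)}_{a+dj}-v^{(2)}_{a+d(j+1)}},
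&&\mbox{for each relation \eqref{R1}}, \label{G2}\\
&\ip{v_0^{(1)}+v_0^{(2)}+v_0^{(3)}}{(w')^{(1)}+(w'')^{(2)}-2w^{(3)}},
&&\mbox{for each relation \eqref{R2}}, \label{G3}\\
&\ip{v_0^{(1)}}{w^{(1)}},&&\mbox{for each relation \eqref{R3}}. \label{G4}
\end{align}
Here $(-v)^{(t)}$ means $-v^{(t)}$. The family \eqref{G1} needs $4|V|$
combinations. For fixed $(a,d)$, the left combination in \eqref{G2} depends only on
$i$ and the right one only on $j$, so $O(r)$ combinations suffice. The family
\eqref{G3} needs at most $2|V|$. Hence $n\le r\cdot\poly$. All prescribed values
are integers in $[-2,6]$.

Conditions \eqref{G1} say that the three copies of $V$ have the same Gram matrix.
Given this, \eqref{G2}--\eqref{G4} are equivalent to \eqref{R1}--\eqref{R3} for the
first copy. If $\varphi$ is satisfiable, we place copies of the planar solution of
Lemma \ref{unit} in three orthogonal planes of $\R^6$, which gives (a). If there is
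a completion of rank at most $r$, then $\varphi$ is satisfiable by the same lemma.
Choosing $r$ as in \eqref{choose-r} gives $r\ge n^{1-\eps}$.
\end{proof}

We finally turn to distances. A \emph{realization} in $\R^r$ of a graph with edge
lengths is a map from its vertices to $\R^r$, not necessarily injective, under
which each edge has its prescribed length. Barvinok \cite{Bar} showed that a graph
with $m$ edges that is realizable in some dimension is realizable in dimension
$\lfloor(\sqrt{8m+1}-1)/2\rfloor$ (see also \cite{Pat}). The next theorem reaches
this exponent from three-dimensional instances. It uses the braced parallelogram
from the theory of linkages \cite{KM}.

\begin{theorem} \label{thm-dist}
Fix $\eps\in(0,1/2)$. Given a graph with $m$ edges whose lengths belong to
$\{1,2,4,6\}$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[\rm (a)] it has a realization in $\R^3$;
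\item[\rm (b)] it has no realization in any dimension at most $m^{1/2-\eps}$.
\end{itemize}
\end{theorem}

\begin{proof}
Write a relation \eqref{R1} as $\ip{u}{v}=\ip{u'}{v'}$, and replace it by
\[
\ip{u+v'}{v-u'}=0,\qquad \ip{v+u'}{u-v'}=0 .
\]
The sum of these two equations is twice \eqref{R1}, and their difference says that
$\ip{u}{u'}=\ip{v}{v'}$. The planar solution has $u'=z^du$ and $v'=z^dv$, so it
satisfies both. Hence Lemma \ref{unit} remains valid. Every relation now has the
form $\ip{P}{Q}=0$, where
\[
P=u_1+\cdots+u_t,\qquad Q=u_{t+1}+\cdots+u_h,\qquad h\le5,
\]
and each $u_i$ is a vector of $V$ or its negative.

We build the graph with lengths $1/2,1,2,3$ and double them at the end. Take a
vertex $o$, regarded as the origin. For each $v\in V$ take two vertices at distance
$1$ from $o$ and at distance $2$ from each other. In any realization they are
opposite unit vectors, which we call $v$ and $-v$.

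For each relation, put $x_\emptyset=o$ and $x_{\{i\}}=u_i$, and add a vertex $x_J$
for each $J\subseteq\{1,\ldots,h\}$ with $|J|\ge2$. For $i\notin J$, join $x_J$ to
$x_{J\cup\{i\}}$ by an edge of length $1$. For distinct $i,j\notin J$, add a vertex
at distance $1/2$ from $x_J$ and $x_{J\cup\{i\}}$, and another at distance $1/2$
from $x_{J\cup\{j\}}$ and $x_{J\cup\{i,j\}}$. Join these two vertices by an edge of
length $1$. They are forced to be midpoints. So the unit vectors
$x_{J\cup\{j\}}-x_J$ and $x_{J\cup\{i,j\}}-x_{J\cup\{i\}}$ have an average of norm
one, and they are therefore equal. By induction, $x_J=\sum_{i\in J}u_i$ in every
realization. Conversely, these positions meet all the prescribed lengths.

The points $0$, $P$, $Q$ and $P+Q$ are now vertices. Add a vertex $c$ at distance
$3$ from each of them. The identity
\[
\|c\|^2+\|c-P-Q\|^2-\|c-P\|^2-\|c-Q\|^2=2\ip{P}{Q}
\]
forces $\ip{P}{Q}=0$ in every dimension. Conversely, if $P$ and $Q$ are orthogonal
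and lie in the plane, the four points are at distance $\|P+Q\|/2\le5/2$ from
$(P+Q)/2$. A suitable $c\in\R^3$ then exists directly above that point.

By Lemma \ref{unit}, the graph is realizable in $\R^3$ if $\varphi$ is satisfiable,
and it is not realizable in $\R^r$ otherwise. Each relation contributes a bounded
number of edges, so $m\le r^2\cdot\poly\le r^{2+\eps}$ under \eqref{choose-r}.
Hence $r\ge m^{1/2-\eps}$.
\end{proof}

\section{Concluding remarks} \label{conclude}

We examined the extension of $l_0$ regularized convex cone programming to matrices
that was proposed in \cite{Lu}. Unless P${}={}$NP, no polynomial-time method for
\eqref{rank-cone} can guarantee a feasible point of less than full rank, even when
a rank-one feasible point exists. For linear equations, semidefinite completion and
distance geometry, the general upper bounds $n$, $n$ and $O(\sqrt m)$ cannot be
improved in the exponent, even for instances of constant rank or dimension. A
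substantially better guarantee for a thresholding method must therefore restrict
the data or relax feasibility.

Several questions are not settled here. Our results do not cover matrix completion
without the semidefinite constraint, or the homogeneous problem of \cite{GRT}. The
real solutions in Sections \ref{affine} and \ref{completion} are built from roots
of unity of exponential order, so only Section \ref{cone} provides short rational
solutions. It would also be valuable to know whether a polynomial gap between rank
one and higher rank survives an inverse-polynomial violation of the constraints.

\end{document}
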